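\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\Err}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ee}{\mathbf e}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{A Multilevel Randomized Kaczmarz Method for Tensor Linear Feasibility Problems with Cost Governed by the Mean Singular Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Haddock and Needell proved that a tensor randomized Kaczmarz method, TRK-L, converges linearly for equality and inequality constraints under the t-product. Their bound requires about $\gamma^2\tau^2$ passes over the data to halve the error, where $\gamma$ is the Hoffman constant and $\tau$ is the root mean square of the operator norms of the row slices. Known acceleration techniques reduce this to about $1+\gamma\tau$. We propose a multilevel method, ML-TRK, which after one factorization needs about $1+\gamma\lambda$ passes, up to a subpolynomial factor. The number $\lambda$ never exceeds $2\tau$. When the tube length is at most the number of row slices, it is also at most twice the \emph{arithmetic mean} of the singular values, so that the cost is controlled by the tensor nuclear norm. The method needs no estimate of $\gamma$. For tensors with all dimensions of order $d$, the saving over accelerated slice sampling can reach $d^{3/2-o(1)}$.
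\end{abstract}

\section{Introduction}
Image sequences and multichannel signals are stored as third-order tensors, and many operators on such data are convolutions along one mode. The t-product of Kilmer and Martin \cite{KM} describes these operators. A Fourier transform splits a system of t-product equations into independent matrix systems, one for each frequency. Entrywise inequalities, such as noise tolerances in deblurring, couple the frequencies again.

For $\A\in\R^{m\times l\times n}$ and $\B\in\R^{m\times p\times n}$, we seek $\X\in\R^{l\times p\times n}$ with
\begin{equation}\label{eq:lc}
\A_{i::}*\X\le\B_{i::}\quad(i\in I_\le),\qquad
\A_{i::}*\X=\B_{i::}\quad(i\in I_=),
\end{equation}
where $I_\le$ and $I_=$ partition $\{1,\dots,m\}$. The feasible region $\Omega$ is assumed nonempty. Let $r(\X)$ be the Frobenius norm of the constraint violation. The Hoffman constant \cite{Hof} is the least $\gamma$ such that
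\begin{equation}\label{eq:hof}
d(\X,\Omega)\le\gamma\,r(\X)\quad\text{for all }\X.
\end{equation}
We put $N=mln$ and call $pN$ arithmetic operations a \emph{pass}. Up to a logarithm, this is the cost of one t-product.

\subsection{Randomized Kaczmarz for linear equations}
Strohmer and Vershynin \cite{SV} bounded the rate of randomized Kaczmarz in terms of the Frobenius norm of the matrix. Accelerated versions are due to Lee and Sidford \cite{LS} and to Liu and Wright \cite{LW}. Ma and Molitor \cite{MM} carried the method over to the t-product; see \cite{JSY} for recent variants.

For dense matrix equations, large singular values can be discounted by block methods \cite{DNRY}. Derezi\'nski and Sidford \cite{DS} use recursive preconditioning to obtain bounds in terms of generalized means of the singular values. These results rely on the linearity of the problem.

\subsection{Randomized Kaczmarz for equality and inequality constraints}
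Leventhal and Lewis \cite{LL} treated inequalities by means of the Hoffman constant. A recent treatment of block methods with adaptive steps is \cite{ZCWZ}. For \eqref{eq:lc}, Zhang, Haddock and Needell \cite{ZHN} introduced TRK-L, which uses one row slice in each iteration. Let $\tau_i$ be the operator norm of $\X\mapsto\A_{i::}*\X$, and set
\[
\tau^2=\frac1m\sum_{i=1}^m\tau_i^2,\qquad a^2=\frac1m\norm{\A}_F^2 .
\]
With the step sizes that optimize it, their main bound \cite[Theorem 4.5]{ZHN} is
\begin{equation}\label{eq:source}
\E[d(\X^{k+1},\Omega)^2\mid\X^k]\le
\Bigl(1-\frac{1}{\gamma^2\norm{\A}_F^2}\min_i\frac{\norm{\A_{i::}}_F^2}{\tau_i^2}\Bigr)d(\X^k,\Omega)^2 .
\end{equation}
At best, this guarantees a halving of the error in $O(m\gamma^2\tau^2)$ iterations, or about $\gamma^2\tau^2$ passes.

General convex optimization already does better. Restarts exploit error bounds such as \eqref{eq:hof} \cite{NNG,FQ,LY}. Accelerated variance reduction \cite{Kat,LLZ}, applied to the row slices, needs about $1+\gamma\tau$ passes. We regard such specializations as known, and list the strongest ones we are aware of in Section~\ref{sec:comp}.

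\subsection{Contributions}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the block circulant matrix of $\A$. Define
\begin{equation}\label{eq:lambda}
\lambda=\frac1{ln}\sum_q\min\{\sigma_q,\tau\}+\frac al,
\qquad \bar\sigma=\frac1{ln}\sum_q\sigma_q .
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that after one singular value decomposition (SVD) of each Fourier slice of $\A$, ML-TRK halves the residual in an expected
\[
N^{o(1)}\,(1+\gamma\lambda)\log(2+\gamma\lambda)\quad\text{passes}.
\]
The only hypothesis is feasibility, and $\gamma$ is the same constant as in \eqref{eq:source}. One always has $\lambda\le2\tau$, and $\lambda\le2\bar\sigma$ when $n\le m$. Thus the dependence on $\gamma$ becomes linear, and the norm multiplying $\gamma$ can be polynomially smaller than even the root mean square of the singular values.

Roughly speaking, the method visits the $q$-th singular direction $\gamma\min\{\sigma_q,\tau\}$ times, at cost $m$ per visit. It visits each scalar constraint $\gamma a$ times, at unit cost per visit. The difficulty is that the leading directions must be updated many times before all the constraints have been seen once. We handle this with a row sampling reduction (Lemma~\ref{lem:rows}) and a class of fast transforms that is stable under repeated sampling (Lemma~\ref{lem:closed}).

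Several ingredients are borrowed. Inexact accelerated proximal iterations come from \cite{Gul,SLB,FGKS,LMH}, and proximal steps corrected by stored dual variables from \cite{Def}. Sampling along random arithmetic progressions is the hashing device of sparse Fourier algorithms \cite{GGIMS,HIKP}. The Taylor expansion of off-grid frequencies is from \cite{AD}. The recursion over scales is in the spirit of \cite{DS}.

\subsection{Organization}
Section~\ref{sec:pre} fixes notation. Section~\ref{sec:matrix} proves reductions that hold for arbitrary matrices. Section~\ref{sec:ml} combines them with the tensor structure and proves the main theorem. Section~\ref{sec:comp} compares the bounds, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
We assume $\A\ne0$ and $N\ge16$. Operations are counted in exact arithmetic. Elementary functions, rounding and random integers have unit cost, and an $m\times l$ SVD is charged the customary $O(ml\min\{m,l\})$. All implied constants are absolute. For a random vector $Y$, we write $\norm Y_{L^2}=(\E\norm Y^2)^{1/2}$.

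Frontal slices are indexed by $\Z_n$. The t-product is
\[
(\A*\X)(:,:,k)=\sum_{t\in\Z_n}\A(:,:,k-t)\,\X(:,:,t).
\]
It acts on each of the $p$ lateral slices of $\X$ by the block circulant matrix $A\in\R^{mn\times ln}$. Put $\ee(t)=\exp(2\pi\mathrm it)$. Let $F_s$ be the unitary matrix with entries $s^{-1/2}\ee(tj/s)$; it can be applied in $O(s\log 2s)$ operations. The Fourier slices of $\A$ are
\[
\hat A_\omega=\sum_{k\in\Z_n}\A(:,:,k)\,\ee(-\omega k/n),\qquad\omega\in\Z_n.
\]
Their singular values together are those of $A$. Moreover,
\[
\tau_i=\max_\omega\norm{\hat A_\omega(i,:)},\qquad
\sum_\omega\norm{\hat A_\omega(i,:)}^2=n\norm{\A_{i::}}_F^2 .
\]
Hence
\begin{equation}\label{eq:sizes}
a\le\tau\le\sqrt n\,a,\qquad a\le l\lambda,\qquad
\sigma_1\le\norm A_F=\sqrt{mn}\,a\le N\lambda .
\end{equation}

A \emph{clipping map} $c$ acts on each coordinate either as the identity or as the positive part. It is the projection onto a closed convex cone. It is therefore positively homogeneous and satisfies
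\begin{equation}\label{eq:firm}
\norm{c(u)-c(u')}^2\le\ip{c(u)-c(u')}{u-u'} .
\end{equation}
For the clipping map determined by $I_\le$ and $I_=$, we have $r(\X)=\norm{c(\A*\X-\B)}_F$.

\section{Reductions for Matrix Linear Constraints}\label{sec:matrix}
For a real matrix $M$, consider the problem
\begin{equation}\label{eq:prox}
\min_x\ \tfrac12\norm{x-v}^2+\tfrac12\norm{c(Mx-b)}^2 .
\end{equation}
Its solution $x^*$ is characterized by
\begin{equation}\label{eq:kkt}
x^*-v+M^Ty^*=0,\qquad y^*=c(Mx^*-b).
\end{equation}
A \emph{solver for $M$} is a randomized procedure which, given any $v,b,c$ and any starting point $x$, returns $x^+$ with
\[
\norm{x^+-x^*}_{L^2}\le\tfrac12\norm{x-x^*}.
\]
Every call uses fresh randomness, so $j$ successive calls reduce the error by a factor $2^{-j}$. Zero columns of $M$ can be ignored, because $x^*=v$ in those coordinates. An \emph{auxiliary step} is a linear-time vector operation, or a product with one of the matrices under discussion or its transpose.

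Throughout this section $\Gamma\ge2$ bounds the norms of the given matrices. We write $\Delta x=x-x^*$, $\Delta y=y-y^*$ and
\[
\Err(x,y)=\norm{\Delta x}^2+\norm{\Delta y}^2.
\]
The choice $y=c(Mx-b)$ gives $\Err(x,y)\le(1+\Gamma^2)\norm{\Delta x}^2$. So if an update of pairs $(x,y)$ reduces the expectation of $\Err$ by a constant factor, then $O(\log\Gamma)$ rounds of it form a solver.

We begin with a version of the inexact accelerated proximal point method \cite{Gul,SLB}. The proof is included because our errors are random and relative.

\begin{lem}\label{lem:acc}
Let $\phi$ be a finite convex function with a minimizer $x^*$ and proximal map $\Pi$. Put
\[
\rho(x)^2=\norm{x-\Pi(x)}^2+2\bigl(\phi(\Pi(x))-\phi(x^*)\bigr).
\]
Let $z_0=x_0$, $\theta_k=2/(k+2)$, and
\begin{equation}\label{eq:acc}
u_k=(1-\theta_k)x_k+\theta_kz_k,\qquad z_{k+1}=z_k+(x_{k+1}-u_k)/\theta_k .
\end{equation}
Suppose that, conditionally on the past, $\norm{x_{k+1}-\Pi(u_k)}_{L^2}\le\delta_k\norm{u_k-\Pi(u_k)}$, where $\delta_k\le\frac1{2(k+2)^2}$. Then
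\[
\norm{\rho(u_k)}_{L^2}\le\frac{6\norm{x_0-x^*}}{k+2}.
\]
\end{lem}
\begin{proof}
The function $f=\rho^2/2$ is the Moreau envelope of $\phi-\phi(x^*)$. It is convex, vanishes at $x^*$, and has the $1$-Lipschitz gradient $x-\Pi(x)$. Also, $\rho(x)$ is the minimum over $z$ of $(\norm{x-z}^2+2\phi(z)-2\phi(x^*))^{1/2}$, so $\rho$ is $1$-Lipschitz. Define
\[
\Lambda_k^2=\frac{1-\theta_k}{\theta_k^2}\rho(x_k)^2+\norm{z_k-x^*}^2 .
\]
Comparing $u_k$ with $(1-\theta_k)x_k+\theta_kx^*$ gives
\begin{equation}\label{eq:rho}
\rho(u_k)\le\sqrt{1-\theta_k}\,\rho(x_k)+\theta_k\norm{z_k-x^*}\le\sqrt2\,\theta_k\Lambda_k .
\end{equation}
Let $g=u_k-\Pi(u_k)$. By smoothness and convexity,
\[
f(\Pi(u_k))\le f(u_k)-\tfrac12\norm g^2\le(1-\theta_k)f(x_k)+\theta_k\ip g{z_k-x^*}-\tfrac12\norm g^2 .
\]
This rearranges to
\[
\theta_k^{-2}\rho(\Pi(u_k))^2+\norm{z_k-g/\theta_k-x^*}^2\le\Lambda_k^2.
\]
Since $(1-\theta_{k+1})/\theta_{k+1}^2\le\theta_k^{-2}$, the triangle inequality yields
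\[
\Lambda_{k+1}\le\Lambda_k+\sqrt2\,\norm{x_{k+1}-\Pi(u_k)}/\theta_k .
\]
By $\norm g\le\rho(u_k)$ and \eqref{eq:rho}, we get $\norm{\Lambda_{k+1}}_{L^2}\le(1+2\delta_k)\norm{\Lambda_k}_{L^2}$. Now $\sum_k2\delta_k\le\pi^2/6-1<\log2$, so $\norm{\Lambda_k}_{L^2}\le2\norm{x_0-x^*}$. Substituting in \eqref{eq:rho} proves the claim.
\end{proof}

The first reduction scales the matrix down, as in \cite{FGKS,LMH}.

\begin{lem}\label{lem:scale}
Let $K\ge2$. A solver for $M$ is obtained from $O(K\log K)$ calls to a solver for $M/K$ and as many auxiliary steps.
\end{lem}
\begin{proof}
Let $\phi$ be the objective of \eqref{eq:prox} divided by $K^2-1$. Computing $\Pi(u)$ is problem \eqref{eq:prox} with matrix $M/K$, right-hand side $b/K$ and center $((K^2-1)u+v)/K^2$. Thus $O(\log(k+2))$ calls, started at $u_k$, meet the hypothesis of Lemma~\ref{lem:acc}. Strong convexity gives $\norm{\Pi(u)-x^*}\le K\rho(u)$. Hence
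\[
\norm{x_{k+1}-x^*}_{L^2}\le\frac{6(K+1)}{k+2}\norm{x_0-x^*},
\]
and $k=\lceil12(K+1)\rceil$ suffices.
\end{proof}

The second reduction discards any part of the matrix that has small norm.

\begin{lem}\label{lem:pert}
If $\norm{M-M'}\le1/2$, a solver for $M$ is obtained from $O(\log^2\Gamma)$ calls to a solver for $M'$ and as many auxiliary steps.
\end{lem}
\begin{proof}
Put $E=M-M'$. Given $(x,y)$, define $(x',y')$ by
\[
x'-v+M'^Ty'+E^Ty=0,\qquad y'=c(M'x'+Ex-b).
\]
This is system \eqref{eq:kkt} for $M'$, with data $v-E^Ty$ and $b-Ex$. Subtracting the system for $M$ and using \eqref{eq:firm}, we find
\[
\Delta x'+M'^T\Delta y'=-E^T\Delta y,\qquad
\norm{\Delta y'}^2\le\ip{\Delta y'}{M'\Delta x'+E\Delta x}.
\]
Therefore
\[
\Err(x',y')\le\ip{\Delta y'}{E\Delta x}-\ip{\Delta x'}{E^T\Delta y}
\le\tfrac12\Err(x',y')^{1/2}\Err(x,y)^{1/2},
\]
so the exact update halves $\Err^{1/2}$.

Approximate $x'$ by $j$ solver calls started at $x$, and compute $y'$ from this approximation. Since $\norm{x-x'}\le\frac32\Err(x,y)^{1/2}$, the pair changes by at most $\frac32(1+\Gamma)2^{-j}\Err(x,y)^{1/2}$ in $L^2$. For a suitable $j=O(\log\Gamma)$, the computed update contracts $\Err^{1/2}$ by $3/4$ in $L^2$.
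\end{proof}

The next lemma is the central one. With about $K$ calls, it scales the matrix down by $K$ \emph{and} keeps only a fraction $1/w$ of the rows in each call, for any $w\le K$. It uses second moments only, so the sampled rows need not approximate $M$ spectrally. We write $M_S$ for the rows of $M$ in a set $S$.

\begin{lem}\label{lem:rows}
Let $2\le K\le\Gamma$, $1\le w\le K$ and $\eta=(8K)^{-2}$. Suppose we can draw a random diagonal matrix $D$ with $I\preceq D\preceq\Gamma I$, together with $\lceil w\rceil$ random sets that cover the rows of $M$. Assume that, for each of these sets $S$ and every fixed vector $y$,
\begin{equation}\label{eq:hyp}
\E\norm{wM_S^Ty_S-M^Ty}^2\le\eta\norm y^2,\qquad \E D\preceq(1+\eta)I .
\end{equation}
The sets and $D$ may be dependent. Then a solver for $M$ is obtained from $O(\log\Gamma)$ draws, $O(K\log^3\Gamma)$ calls to solvers for the matrices $\sqrt w\,M_SD^{-1/2}/K$, and as many auxiliary steps.
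\end{lem}
\begin{proof}
For a pair $(x,y)$, a sample $(S,D)$ and $\kappa\in\{1,K\}$, put $E=\kappa^2D-I\succeq0$. Define $(x',y'_S)$ by
\begin{equation}\label{eq:sub}
x'-v+E(x'-x)+M^Ty+wM_S^T(y'_S-y_S)=0,\qquad y'_S=c(M_Sx'-b_S).
\end{equation}
In the variables $\kappa D^{1/2}x'$ and $\sqrt w\,y_S'$, this is system \eqref{eq:kkt} for the matrix $\sqrt w\,M_SD^{-1/2}/\kappa$. Hence $j$ calls to a solver for that matrix, started at $x$, find $x'$ with conditional mean square error at most $4^{-j}\Gamma\norm{x-x'}^2$.

Subtracting \eqref{eq:kkt} from \eqref{eq:sub} gives
\[
\Delta x'+E(\Delta x'-\Delta x)+wM_S^T\Delta y_S'=\zeta,\qquad
\zeta:=wM_S^T\Delta y_S-M^T\Delta y .
\]
Take the inner product with $\Delta x'$. By \eqref{eq:firm} and the inequality $\ip{E(\Delta x'-\Delta x)}{\Delta x'}\ge-\frac14\ip{E\Delta x}{\Delta x}$,
\begin{equation}\label{eq:key}
\tfrac12\norm{\Delta x'}^2+w\norm{\Delta y'_S}^2\le\tfrac14\ip{E\Delta x}{\Delta x}+\tfrac12\norm\zeta^2 .
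\end{equation}
We now describe one round, starting from $(x,y)$. Write $\Err=\Err(x,y)$.

\emph{Primal step.} Make one draw, and use one of its sets in \eqref{eq:sub} with $\kappa=1$. By \eqref{eq:hyp} and \eqref{eq:key}, $\E\norm{\Delta x'}^2\le\eta\Err$. In particular, $\E\norm{x-x'}^2\le4\Err$. Thus $O(\log\Gamma)$ solver calls give a point $\tilde x$ with
\[
\E\norm{\Delta\tilde x}^2\le4\eta\Err\le\Err/64 .
\]
By Lemma~\ref{lem:scale}, each of these calls reduces to $O(K\log K)$ calls of the kind in the statement.

\emph{Dual step.} Make a fresh draw. For each of its sets, consider \eqref{eq:sub} with $\kappa=K$ and the pair $(\tilde x,y)$. The draw is independent of $\tilde x$, so the right-hand side of \eqref{eq:key} has expectation at most
\[
K^2(1+\eta)\eta\Err+\tfrac12\eta\Err\le2K^2\eta\Err=\Err/32 .
\]
Form $y^+$ by taking each coordinate from one of the vectors $y'_S$ that contains it. Then
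\[
\E\norm{\Delta y^+}^2\le\frac{\lceil w\rceil}{w}\cdot\frac{\Err}{32}\le\frac{\Err}{16}.
\]
Each of these subproblems also has $\E\norm{\Delta x'}^2\le\Err/16$, and hence $\E\norm{\tilde x-x'}^2\le\Err$. Solve each one by $j$ calls, and assemble $\tilde y$ from the approximate solutions. Then $\E\norm{\tilde y-y^+}^2\le2\cdot4^{-j}\Gamma^4\Err$. This is at most $\Err/64$ for a suitable $j=O(\log\Gamma)$.

Altogether, $\E\,\Err(\tilde x,\tilde y)\le(1/64+9/64)\Err<\Err/4$. So $O(\log\Gamma)$ rounds give a solver.
\end{proof}

The recursion will end with Kaczmarz-type steps on single blocks, in the form of dual coordinate descent \cite{SSZ,RT}.

\begin{lem}\label{lem:base}
Suppose $M$ consists of row blocks $M_1,\dots,M_{m'}$ with $\norm{M_i}\le1$. Then there is a solver for $M$ that makes $O(m'\log\Gamma)$ auxiliary steps, each involving one block.
\end{lem}
\begin{proof}
By \eqref{eq:kkt}, $y^*$ minimizes
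\[
\psi(y)=\tfrac12\norm{M^Ty}^2+\tfrac12\norm y^2-\ip y{Mv-b}
\]
over the range of $c$. Maintain $\hat x=v-M^Ty$, so that $\nabla_i\psi(y)=y_i-M_i\hat x+b_i$. In each step, choose $i$ uniformly and replace $y_i$ by $c(y_i-\frac12\nabla_i\psi(y))$.

This step minimizes the upper bound $\psi(y)+\ip{\nabla_i\psi(y)}{u}+\norm u^2$ over the admissible increments $u$. Comparing with $u=-\Delta y_i/2$ and using strong convexity gives
\[
\E\psi(y^+)-\psi(y)\le\frac1{2m'}\Bigl(-\ip{\nabla\psi(y)}{\Delta y}+\tfrac12\norm{\Delta y}^2\Bigr)\le-\frac{\psi(y)-\psi(y^*)}{2m'} .
\]
Start from $y=c(Mx-b)$. Then $\psi(y)-\psi(y^*)$ is at most the duality gap, which is
\[
\tfrac12\norm{x-v+M^Ty}^2\le\tfrac12(1+\Gamma^2)^2\norm{\Delta x}^2.
\]
At all times $\frac12\norm{\hat x-x^*}^2\le\psi(y)-\psi(y^*)$. So we may return $\hat x$ after $O(m'\log\Gamma)$ steps.
\end{proof}

\section{A Multilevel TRK Method for Linear Constraints}\label{sec:ml}
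Algorithm~\ref{alg:ml} states ML-TRK. It runs \eqref{eq:acc} on $r^2/(2\lambda^2)$ and restarts whenever the residual has been halved. Most of this section is spent constructing a solver for $A/\lambda$ that costs $N^{1+o(1)}$ operations.

\begin{algorithm}[ht]
\caption{ML-TRK for tensor linear constraints}\label{alg:ml}
\begin{algorithmic}[1]
\State \textbf{Input:} $\A$, $\B$, $I_\le$, $I_=$, $\X^0$
\State Compute the SVDs of the $\hat A_\omega$ and the number $\lambda$ in \eqref{eq:lambda}
\For{$j=0,1,2,\dots$, stopping if $r(\X^j)=0$}
\State $x_0=z_0=\X^j$
\For{$k=0,1,2,\dots$}
\State $\theta_k=2/(k+2)$, \quad $u_k=(1-\theta_k)x_k+\theta_kz_k$
\State \parbox[t]{0.82\linewidth}{Obtain $x_{k+1}$ by making $\lceil\log_2(2N(k+2)^2)\rceil$ calls to the solver of Theorem~\ref{thm:solver} on each lateral slice, with $v=u_k$, $b=\B/\lambda$ and starting point $u_k$\strut}
\State $z_{k+1}=z_k+(x_{k+1}-u_k)/\theta_k$
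\State \textbf{if} $r(x_{k+1})\le r(\X^j)/2$ \textbf{then} set $\X^{j+1}=x_{k+1}$ and leave the inner loop
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Balancing.} Replace the $i$-th constraint by
\[
\nu_i=1+\bigl\lfloor\norm{\A_{i::}}_F^2/a^2+\tau_i^2/\tau^2\bigr\rfloor
\]
copies, each divided by $\sqrt{\nu_i}$. This changes neither $A^TA$ nor the objective of \eqref{eq:prox}. The new system has $m'\le3m$ row slices, each of Frobenius norm at most $a$ and operator norm at most $\tau$. We work with this system and keep the original values of $a,\tau,\lambda$ and $N$.

\paragraph{Singular coordinates.} Let $\sigma_q$ be a singular value of $\hat A_{\omega(q)}$, with right singular vector $v_q$. For $x\in\C^{l\times n}$, put
\[
\xi_q=\frac{1}{\sqrt n}\,v_q^*\sum_k x(:,k)\,\ee(-\omega(q)k/n),\qquad
(L_i\xi)_\omega=\sum_{q:\,\omega(q)=\omega}\ell_{iq}\xi_q,
\]
where $\ell_{iq}=\hat A_{\omega(q)}(i,:)\,v_q$. The $i$-th row slice of $Ax$ is $F_nL_i\xi$, and
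\begin{equation}\label{eq:L}
\sum_i\norm{L_i\xi}^2\le\sum_q\sigma_q^2|\xi_q|^2,\qquad
\norm{L_i}\le\tau,\qquad \sum_q|\ell_{iq}|^2\le na^2 .
\end{equation}

We regard complex spaces as real Euclidean spaces. We allow complex $x$ in \eqref{eq:prox} by using the map $x\mapsto A\re x/\lambda$. For real $v$ the solution is unchanged, and taking the real part of an approximation cannot increase its error. The map $x\mapsto\xi$ has orthonormal rows, and the problem is trivial on its kernel. This map and its adjoint cost $O(N\log N)$ operations. It is therefore enough to construct a solver for
\begin{equation}\label{eq:top}
\xi\longmapsto\bigl(\lambda^{-1}\re F_nL_i\xi\bigr)_{i\le m'} .
\end{equation}

\paragraph{Levels.} Fix the parameters
\begin{gather*}
G=\bigl\lceil\exp\sqrt{\log N\log\log N}\,\bigr\rceil,\qquad K=e^\pi G,\qquad
\Gamma=100N,\qquad R=\lceil\log_2\Gamma\rceil,\\
\chi=1+\log_2n,\qquad Z=512\,\chi GK^2\,ln .
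\end{gather*}
For $h\ge0$, set
\[
\mu_h=G^h\lambda,\qquad s_h=\min\{n,\lceil Z/G^h\rceil\},\qquad
V_h=\{q:\sigma_q>\mu_h/4\},\qquad J_h=\omega(V_h).
\]
Note that $1\le s_h/s_{h+1}\le G$. Let $H$ be the least $h$ with $\mu_h\ge\tau$. By \eqref{eq:sizes}, $G^H\le Gln$.

If $h<H$, every $q\in V_h$ has $\min\{\sigma_q,\tau\}>\mu_h/4$. Thus \eqref{eq:lambda} gives
\begin{equation}\label{eq:count}
|V_h|\le4ln/G^h\qquad(h<H).
\end{equation}
This is where the mean singular value enters. The sets $V_h$ decrease and $|V_0|\le ln$, so both $|V_h|$ and $s_h$ are $O(Z/G^h)$ for all $h\le H$.

A \emph{level-$h$ matrix} is a real-linear map $M$ on $\C^{V_h}$ with $m'$ blocks of $s_h$ rows, stored in the form
\begin{equation}\label{eq:level}
M_i\xi=\mu_h^{-1}\re T_iL_i\xi,\qquad
T_i=\sum_{\nu=1}^{R^h}g_\nu\,\Phi_{i\nu}F_{s_h}Q\,\Psi_{i\nu}.
\end{equation}
Here $L_i$ is restricted to a map $\C^{V_h}\to\C^{J_h}$, and we require the following.
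\begin{itemize}
\item The weights satisfy $g_\nu\ge0$ and $\sum_\nu g_\nu\le1$.
\item The matrices $\Phi_{i\nu}$ and $\Psi_{i\nu}$ are diagonal, with entries of modulus at most $1$.
\item Column $\omega$ of $Q\in\R^{\Z_{s_h}\times J_h}$ has a single nonzero entry, in a row $j(\omega)$ called its \emph{label}. Each row of $Q$ has norm at most $1$.
\end{itemize}
The rows of $Q$ have disjoint supports, so $\norm{T_i}\le1$. The entries of $T_i$ have modulus at most $s_h^{-1/2}$. By \eqref{eq:sizes} and \eqref{eq:L},
\begin{equation}\label{eq:norms}
\norm M\le N,\qquad\norm{M_i}\le\frac{\tau}{\mu_h},\qquad
\norm{\text{any row of }M}^2\le\frac{na^2}{s_h\mu_h^2}.
\end{equation}
A product with one block or its transpose costs $O(R^hZG^{-h}\log N)$ operations.

\paragraph{Sampling.} Let $M$ have level $h<H$, and suppose that $s':=s_{h+1}$ is smaller than $s:=s_h$. Put $w=s/s'$. Draw $\alpha$ uniformly from the units of $\Z_s$, and draw $\beta_1,\dots,\beta_{m'}$ uniformly from $\Z_s$, all independently. Let
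\[
S=\{(i,\ \alpha t+\beta_i\bmod s):\ i\le m',\ 0\le t<s'\}.
\]
Replacing $\beta_i$ by $\beta_i+\alpha s'k$, for $0\le k<\lceil w\rceil$, gives $\lceil w\rceil$ sets that cover all rows. Each has the same joint law with $\alpha$ as $S$ has.

For each label $j$ that occurs in $Q$, write
\[
j\alpha s'/s=k_j+\delta_j,\qquad k_j\in\Z,\quad|\delta_j|\le\tfrac12 .
\]
Let $D_\omega$ be the number of occurring labels $j$ with $k_j\equiv k_{j(\omega)}\pmod{s'}$. Let $D$ multiply $\xi_q$ by $D_{\omega(q)}$. Then $I\preceq D\preceq nI$. The matrix $D$ damps the frequencies that collide under sampling. Because of this damping, we need to control only the expected number of collisions at each frequency.

\begin{lem}\label{lem:sample}
These sets and this matrix $D$ satisfy \eqref{eq:hyp}.
\end{lem}
\begin{proof}
Fix a nonzero $j\in\Z_s$, of additive order $f>1$. Modulo $1$, the number $j\alpha/s$ is uniform on the $\varphi(f)$ reduced fractions with denominator $f$. If $f$ has $k$ distinct prime factors, then
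\[
\frac f{\varphi(f)}\le\prod_{t=2}^{k+1}\frac t{t-1}=k+1\le\chi.
\]
At most $2f/s'$ nonzero residues $u$ modulo $f$ have $u/f$ within $1/s'$ of an integer. Also, for $u\not\equiv0$, full periods can be deleted from $\sum_{t<s'}\ee(ut/f)$. By Parseval's identity, the squared moduli of these sums then add up to at most $fs'$. Consequently,
\begin{equation}\label{eq:hash}
\Pr\bigl[\operatorname{dist}(j\alpha/s,\Z)\le1/s'\bigr]\le\frac{2\chi}{s'},\qquad
\E\Bigl|\sum_{t<s'}\ee(j\alpha t/s)\Bigr|^2\le\chi s' .
\end{equation}

If $k_j\equiv k_{j'}\pmod{s'}$, then $(j-j')\alpha/s$ is within $1/s'$ of an integer. Since $s'<n$, we have $Z/G^{h+1}\le s'<n$. By \eqref{eq:hash} and \eqref{eq:count},
\[
\E D_\omega-1\le\frac{2\chi|V_h|}{s'}\le\frac{8\chi Gln}{Z}=\eta .
\]

For the variance bound, let $z_i(t)$ be row $(i,t)$ of $M$ multiplied by $y_{it}$. After complexifying the space of rows, expand $z_i(t)=\sum_j\hat z_i(j)\ee(jt/s)$. Then
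\[
wM_S^Ty_S-M^Ty=w\sum_i\sum_{j\ne0}\hat z_i(j)\,\ee(j\beta_i/s)\sum_{t<s'}\ee(j\alpha t/s).
\]
The random variables $\ee(j\beta_i/s)$ with $j\neq0$ are orthonormal and independent of $\alpha$. By \eqref{eq:hash}, Parseval's identity and \eqref{eq:norms}, the mean square norm of this vector is at most
\[
w^2\chi s'\cdot\frac1s\sum_{i,t}\norm{z_i(t)}^2\le\frac{\chi na^2}{s'\mu_h^2}\norm y^2 .
\]
Finally, the inequalities $a\le l\lambda$, $s'\ge Z/G^{h+1}$ and $G^{h+1}>Z/n$ give
\[
\frac{\chi na^2}{s'\mu_h^2}\le\frac{\chi nl^2G^2}{ZG^{h+1}}\le\frac{\chi G^2(ln)^2}{Z^2}\le\eta .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:closed}
Let $M$ have level $h<H$. Put $M'=\sqrt w\,M_SD^{-1/2}/K$ if $s_{h+1}<s_h$, and $M'=M/K$ otherwise. In $O(mR^{h+1}ZG^{-h}\log N)$ operations one can construct a level-$(h+1)$ matrix $M''$ which, padded with zero columns, satisfies $\norm{M'-M''}\le1/2$.
\end{lem}
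\begin{proof}
Suppose first that $s'=s_{h+1}<s=s_h$. Form $Q'$ by moving the nonzero entry of column $\omega$ of $Q$ to row $k_{j(\omega)}\bmod s'$ and dividing it by $\sqrt{D_\omega}$. A row of $Q'$ that collects $k$ rows of $Q$ is divided by $\sqrt k$, so its norm is at most $1$.

For $j=j(\omega)$ and $0\le t<s'$, we have
\[
\sqrt{w/D_\omega}\;(F_sQ)_{\alpha t+\beta_i,\,\omega}
=\ee(j\beta_i/s)\;\ee(\delta_jt/s')\;(F_{s'}Q')_{t,\omega}.
\]
Expand the middle factor as
\[
e^{-\pi}\ee(\delta_jt/s')=\sum_{k\ge0}\frac{e^{-\pi}\pi^k}{k!}\,(t/s')^k\,(2\mathrm i\delta_j)^k .
\]
The weights $e^{-\pi}\pi^k/k!$ sum to $1$. The factors $(t/s')^k$ and $\ee(j\beta_i/s)(2\mathrm i\delta_j)^k$ have modulus at most $1$. The first can be absorbed into the sampled part of $\Phi_{i\nu}$, and the second into $\Psi_{i\nu}$.

Since $D$ depends on the frequency alone, the scaling $D^{-1/2}$ passes through $L_i$ and $\Psi_{i\nu}$. Also, $K\mu_h=e^\pi\mu_{h+1}$. Thus $M'$ has the form \eqref{eq:level} with $\mu_{h+1}$, $s'$ and $Q'$, except that the sum is infinite and the columns are indexed by $V_h$.

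Delete the terms with $k\ge R$. Their total weight is at most $2^{-R}e^\pi\le1/(4N)$. Since $\sigma_1\le N\mu_{h+1}$, the matrix changes by at most $1/4$ in norm. Next delete the columns outside $V_{h+1}$. By the first inequality in \eqref{eq:L}, this changes the matrix by at most $1/4$ again. The result is $M''$, and the stated cost suffices to write down its factors.

If $s_{h+1}=s_h$, multiply the weights $g_\nu$ by $e^{-\pi}$ and carry out the second deletion only.
\end{proof}

\begin{thm}\label{thm:solver}
Given the SVDs of the Fourier slices, there is a solver for $A/\lambda$ that uses at most $N\exp\bigl(O(\sqrt{\log N\log\log N})\bigr)$ operations.
\end{thm}
\begin{proof}
We construct solvers for all level-$h$ matrices by downward induction on $h$. Let $C_h$ bound their cost, and put $W_h=mR^hZG^{-h}$.

At level $H$, every block has norm at most $1$ by \eqref{eq:norms}. Lemma~\ref{lem:base} gives $C_H=O(W_H\log^2N)$.

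Let $h<H$. If $s_{h+1}=s_h$, apply Lemma~\ref{lem:scale}. Otherwise apply Lemma~\ref{lem:rows}, whose hypotheses hold by Lemma~\ref{lem:sample}. In either case we need $O(G\log^3N)$ solver calls for matrices $M'$ as in Lemma~\ref{lem:closed}. By that lemma and Lemma~\ref{lem:pert}, each such call reduces to $O(\log^2N)$ calls at level $h+1$. Products with $M'$ and its transpose are computed through products with $M$ and its transpose. Hence, for an absolute constant $c_0$,
\[
C_h\le G(\log N)^{c_0}\,(C_{h+1}+W_h).
\]
When the recurrence is unrolled, the factor $G^h$ in the number of calls cancels the factor $G^{-h}$ in $W_h$. Since $Z=O(G^3ln\log N)$ and $R=O(\log N)$,
\[
C_0\le N\,G^4(\log N)^{O(H+1)} .
\]
Now $H\le1+\log N/\log G$, so the choice of $G$ gives the stated bound for $C_0$.

Finally, deleting the columns outside $V_0$ changes \eqref{eq:top} by at most $1/4$ in norm. What remains is a level-$0$ matrix, with $s_0=n$ and labels $j(\omega)=\omega$. One more application of Lemma~\ref{lem:pert} completes the construction.
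\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let system \eqref{eq:lc} be feasible, with Hoffman constant $\gamma$, and let $\lambda$ be given by \eqref{eq:lambda}. After a setup of $O(N\min\{m,l\}+N\log N)$ operations that depends only on $\A$, the iterates of Algorithm~\ref{alg:ml} satisfy, with probability one,
\[
r(\X^{j+1})\le\tfrac12r(\X^j),\qquad d(\X^j,\Omega)\le2^{-j}\gamma\,r(\X^0).
\]
Given $\X^j$, the expected number of operations used to compute $\X^{j+1}$ is at most
\[
pN\exp\bigl(O(\sqrt{\log N\log\log N})\bigr)\,(1+\gamma\lambda)\log(2+\gamma\lambda).
\]
\end{thm}
\begin{proof}
The setup consists of $ml$ Fourier transforms, $n$ SVDs and the computation of the $\ell_{iq}$.

Condition on $\X^j$, and imagine that the inner loop is never stopped. Apply Lemma~\ref{lem:acc} to $\phi=r^2/(2\lambda^2)$, with $x^*$ the point of $\Omega$ nearest to $\X^j$. The proximal problem splits into $p$ problems \eqref{eq:prox} with matrix $A/\lambda$, and their mean square errors add. So the hypothesis of the lemma holds with $\delta_k=1/(2N(k+2)^2)$.

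We have $r(\Pi(u_k))\le\lambda\rho(u_k)$, and $r$ is Lipschitz with constant $\sigma_1\le N\lambda$. With \eqref{eq:hof}, this gives
\[
\norm{r(x_{k+1})}_{L^2}\le2\lambda\norm{\rho(u_k)}_{L^2}
\le\frac{12\lambda\,d(\X^j,\Omega)}{k+2}\le\frac{12\gamma\lambda}{k+2}\,r(\X^j).
\]
The actual loop executes iteration $k\ge1$ only if $r(x_k)>r(\X^j)/2$. By Markov's inequality, this has probability at most $(24\gamma\lambda)^2/(k+1)^2$. The loop therefore ends almost surely. The expected number of solver calls per lateral slice is
\[
O\Bigl(\log N+\sum_{k\ge1}\min\Bigl\{1,\frac{(24\gamma\lambda)^2}{(k+1)^2}\Bigr\}\log\bigl(N(k+2)\bigr)\Bigr)
=O\bigl((1+\gamma\lambda)\log(N(2+\gamma\lambda))\bigr).
\]
Theorem~\ref{thm:solver} now gives the cost. The bounds on the iterates follow from the stopping rule and \eqref{eq:hof}.
\end{proof}

\noindent\textbf{Implications for complexity.} Since
\[
\frac al=\frac{\norm A_F}{l\sqrt{mn}}\le\sqrt{\frac nm}\;\bar\sigma,
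\]
we have $\lambda\le2\bar\sigma$ whenever $n\le m$. Apart from the subpolynomial and logarithmic factors, one halving then costs $p(N+m\gamma\norm A_*)$ operations. Here $\norm A_*=\sum_q\sigma_q$ is the unnormalized tensor nuclear norm.

The proof uses the SVD only through \eqref{eq:L} and the bound $\sigma_q\le N\lambda$. If the norms $\norm{\hat A_\omega}$ are known, we may take the $v_q$ to be standard basis vectors and replace $\sigma_q$ by $\norm{\hat A_{\omega(q)}}$. The setup then costs $O(N\log N)$, and the theorem holds with
\[
\lambda=\frac1n\sum_\omega\min\{\norm{\hat A_\omega},\tau\}+\frac al .
\]

\section{A Comparison of ML-TRK and Earlier Methods}\label{sec:comp}
The quadratic dependence in \eqref{eq:source} is a property of TRK-L itself. An iteration of TRK-L samples $i$ with probability $\norm{\A_{i::}}_F^2/\norm\A_F^2$. It then takes a gradient step on
\[
f_i(\X)=\tfrac12\norm{c(\A_{i::}*\X-\B_{i::})}_F^2.
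\]
The step length that gives \eqref{eq:source} is $\tau_i^{-2}$.

\begin{lem}
Let \eqref{eq:lc} be any feasible system whose row slices have equal Frobenius norms and equal operator norms. There is an infeasible starting point from which TRK-L, with this step length, needs at least $m\gamma^2\tau^2/16$ iterations to halve $\norm{d(\X^k,\Omega)}_{L^2}$.
\end{lem}
\begin{proof}
Convexity and the bound $\norm{\nabla f_i}_F^2\le2\tau^2f_i$ give
\[
\norm{\X^{k+1}-\X^0}_F^2\le\norm{\X^k-\X^0}_F^2+2\tau^{-2}f_i(\X^0).
\]
Hence $\E\norm{\X^k-\X^0}_F^2\le k\,r(\X^0)^2/(m\tau^2)$. Choose $\X^0\notin\Omega$ with $d(\X^0,\Omega)\ge\gamma r(\X^0)/2$. Halving the distance requires $\norm{\X^k-\X^0}_{L^2}\ge\gamma r(\X^0)/4$, and the claim follows.
\end{proof}

The table lists passes per halving, with logarithmic factors, $N^{o(1)}$ factors and setup omitted. We write $\sigma_{\rm rms}=\norm A_F/\sqrt{ln}=a\sqrt{m/l}$. The five middle rows are our specializations of general results to \eqref{eq:lc}, with restarts where needed. None of the proofs above uses them.

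\begin{center}
\begin{tabular}{ll}
\hline
Method & Passes\\
\hline
TRK-L \cite{ZHN} & $\gamma^2\tau^2$\\
Accelerated gradient \cite{NNG} & $\gamma\sigma_1$\\
Accelerated variance reduction on row slices \cite{Kat,LLZ} & $1+\gamma\tau$\\
The same on the scalar rows of $A$ & $n(1+\gamma a)$\\
Accelerated coordinate descent on the columns of $A$ \cite{LS,FQ} & $n(1+\gamma\sigma_{\rm rms})$\\
The same with minibatches in singular coordinates \cite{QR} & $1+\gamma(\bar\sigma+\sigma_1/l)$\\
ML-TRK (Theorem~\ref{thm:main}) & $1+\gamma\lambda$\\
\hline
\end{tabular}
\end{center}

The closest competitor is the sixth row, which we have not seen stated for tensors. It updates direction $q$ with probability about $\sigma_q/\sigma_1$. However, it evaluates all $mn$ constraints in each of its $\gamma\sigma_1$ iterations, and this produces the term $\sigma_1/l$. In ML-TRK the corresponding term is $a/l$, which can be smaller by a factor $\sqrt{mn}$.

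From \eqref{eq:lambda}, \eqref{eq:sizes}, $\bar\sigma\le\sigma_{\rm rms}\le\sigma_1$ and $a\le\sigma_1$, we obtain
\[
\lambda\le2\tau\le2\sqrt n\,a,\qquad\lambda\le2\sigma_{\rm rms},\qquad\lambda\le\bar\sigma+\sigma_1/l .
\]
So, up to the omitted factors, the last row is at least as good as each of the five accelerated rows for every tensor.

The slice bound $1+\gamma\tau$ can be refined to $1+\gamma\bar\tau$, where $\bar\tau=\frac1m\sum_i\tau_i$ \cite{JST}. Since $\norm A_*\le n\sum_i\tau_i$ and $a\le\sqrt m\,\bar\tau$, we have $\lambda\le2(m/l)\bar\tau$. Thus ML-TRK also matches or improves this refinement when $m=O(l)$ or when the $\tau_i$ are comparable. For very tall systems with very unequal slices, the refinement may be better.

To see the size of the gain, take $m=2d$, $l=n=d$ and $\sigma_q\asymp1/q$. Then
\[
\tau\ge\frac{\sigma_1}{\sqrt m}\gtrsim d^{-1/2},\qquad
a\asymp\sigma_{\rm rms}\asymp\frac{\sigma_1}l\asymp d^{-1},\qquad
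\lambda=O(d^{-2}\log d).
\]
For systems with inequalities, $\gamma$ is not bounded in terms of the singular values. Once $\gamma\ge d^2$, ML-TRK saves a factor $d^{3/2-o(1)}$ over the bound $1+\gamma\tau$, and at least $d^{1-o(1)}$ over every other row of the table. The latter saving remains even if the factor $n$ is removed from the fourth and fifth rows, that is, even if a full sweep over the scalar rows or columns were charged as a single pass. The setup costs $O(d^4)$, which is absorbed in the bound for one halving when $p\gamma\ge d^3$.

\section{Conclusions}\label{sec:end}
For every feasible system of t-product equalities and inequalities, ML-TRK halves the residual in about $1+\gamma\lambda$ passes, without knowledge of $\gamma$. This improves on the $\gamma^2\tau^2$ passes of TRK-L and on the $1+\gamma\tau$ passes of its generic acceleration. When $n\le m$, the cost is controlled by the mean singular value.

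The result is an asymptotic operation count, and we report no experiments. ML-TRK reads the whole tensor, so TRK-L remains cheaper on systems that it solves in less than one pass. We do not know whether the factor $N^{o(1)}$ can be made polylogarithmic, or whether the term $a/l$ in \eqref{eq:lambda} is necessary when $n\gg m$.

\end{document}
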